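# Lossless control refinement for analytic DAE systems with ball-bounded driving variables: Behaviors determine bisimulation at generic states

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bisimilar systems have the same behavior, but for nondeterministic systems the converse fails in general. We prove the converse, at generic initial states, for a class of nonlinear differential-algebraic (DAE) systems. The systems are continuous-time, analytic, input-affine and forward complete. Their equations determine the velocity from the state and the inputs, and their hidden driving variable ranges over a Euclidean ball. We show that the behavior from any one state, on an arbitrarily short interval, determines an explicit algebra of invariants. At generic states, called principal, equality of these invariants gives a bisimulation for all time, even though trajectories may cross singular states. Hence, from principal states, controllers can be refined exactly in both directions if and only if the systems are bisimilar. We obtain the least order of a local lossless abstraction at a principal state, and an isomorphism theorem for complete minimal systems that needs no access to the driving variable. For polynomial DAEs with rational coefficients, equivalence of principal states with algebraic coordinates is decidable. Counterexamples show that the converse can fail at nonprincipal states, for box constraints, and in discrete time.

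## I. Introduction

A controller for a large DAE model is often designed on a smaller model and then transferred to the original one. Chen [1] and Chen, Haesaert, Abate and Weiland [2] formalized this control refinement for linear discrete-time DAEs. They state the goal in terms of behaviors [3]. They reach it by rewriting each DAE with a hidden driving variable and applying simulation relations and interfaces [4]. Nonlinear DAEs and a geometric treatment are left as future work in [1].

This approach uses one implication: bisimilar systems have equal behaviors. The opposite implication decides whether the approach is complete. If it fails, a small model may reproduce the plant perfectly while no bisimulation can certify this. It does fail for nondeterministic automata [5], because a set of trajectories does not record when a hidden choice was made. A driving variable makes hidden choices at every instant.

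Bisimulation with hidden inputs is well understood for unconstrained linear systems and DAEs [6], [7]. For nonlinear systems, [6], [8], [9] give differential conditions for smooth relations or quotient maps under regularity assumptions. Passing from behaviors to a relation between states belongs to realization theory. Sussmann's uniqueness theorem [10] and the observation space of Hermann and Krener [11] achieve this when every input is observed. Unknown-input observability [12] studies what can be recovered about the state of a given model when the hidden inputs are unconstrained. We know of no earlier result that recovers a nonlinear model, or a bisimulation, from its behavior under bounded hidden inputs.

We give such a result for continuous-time, analytic, input-affine, forward complete systems whose driving variable lies in the Euclidean unit ball. The invariants are generated from the outputs by Lie derivatives and one additional bilinear operation. The results are as follows.

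- Equal behaviors from two states force equal invariants, with no rank or relative degree assumption (Theorem 3).
- Bisimilarity is characterized at all states (Theorem 5). At principal states, which are generic, it coincides with behavioral equivalence (Theorem 6).
- At a principal state, the invariants give the least order of a local lossless abstraction. Complete minimal models are unique (Theorem 7).
- For rational polynomial data, equivalence of principal states with algebraic coordinates is decidable (Theorem 8).

The main step is Theorem 3. Its proof poses optimal control problems whose payoffs depend only on the output, and extracts the invariants from their extremals by a scaling argument.

Several ingredients have precedents. Adjoining a costate to study realizations goes back to Crouch and van der Schaft [13]. Our selection of one sufficiently informative experiment follows the idea of universal inputs [14]. Extending a relation from its regular part along horizontal extremals parallels the construction of submetries by Mendes and Radeschi [15]. Ideal chains decide equivalence of polynomial ODEs in [16].

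Section II sets up the framework and the problems, and Section III introduces the invariants. Section IV presents the equivalence theorem, Section V treats minimality and decidability, and Section VI concludes. Proofs and computation details are in the appendices.

### Notation

- $|\cdot|$ is the Euclidean norm, $A^+$ is the pseudoinverse, and analytic means real analytic.
- A vector field $Y$ acts on functions as a derivation, and $e^{tY}$ is its flow.
- For $G=[g_1\cdots g_d]$ and a covector $p$, $G^Tp$ is the vector with entries $\langle p,g_j\rangle$.
- A function on a disjoint union $M\sqcup M_a$ is a pair of functions, one on each part.

## II. Framework & Problem statement

### A. DAE and driving variable systems

The concrete system is

$$
\Sigma:\quad E(x)\dot x=A(x)+B(x)u+D(x)s+N(x)\lambda,\qquad 0=c(x),\qquad y=h(x),
\tag{1}
$$

with analytic data. The input $u$ and the output $y$ are manifest. The driving variable $s$ and the multiplier $\lambda$ are hidden. The signals $u,s$ are measurable and satisfy

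$$u(t)\in U,\qquad |s(t)|\le1,$$

where $U\subset\mathbb R^m$ is compact and convex with $0$ in its interior. We allow $m=0$, in which case only the output behavior is considered, as in [1].

Let $M$ be a connected component of $\{c=0\}$. We assume that

$$
\begin{bmatrix}E&-N\\ \partial c/\partial x&0\end{bmatrix}
\tag{2}
$$

is square and invertible on $M$. This covers semi-explicit index-one systems with input-free algebraic equations, Hessenberg index-two systems, and constrained mechanical systems in stabilized index-two form. Solving for $(\dot x,\lambda)$ gives the driving variable (DV) system

$$
\dot x=f_u(x)+G(x)s,\qquad f_u=f_0+\sum_{i=1}^m u_if_i,\qquad y=h(x),\qquad x\in M.
\tag{3}
$$

It has the same state trajectories as (1). The equation $c=0$ need not be solved explicitly.

From now on, a system is any analytic system (3) on a connected analytic manifold. Unless stated otherwise it is *forward complete*: all trajectories extend to $[0,\infty)$. The abstract system $\Sigma_a$ has the same $U$ and the same output space as $\Sigma$. Its manifold $M_a$ and the dimension of its driving variable are arbitrary.

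### B. Behaviors, refinement and bisimulation

**Definition 1.** The behavior $\mathfrak B_T(x)$ is the set of pairs $(u,y)$ on $[0,T]$ produced by trajectories starting at $x$.

In [1], a well-posed controller may act on the driving variable, and it leaves exactly one trajectory from a given initial state. Refining it exactly means selecting a trajectory of the other system with the same manifest signals. Refinement in both directions therefore corresponds to the following property.

**Definition 2.** $(\Sigma_a,x_a)$ is a *lossless abstraction* of $(\Sigma,x)$ if $\mathfrak B_T(x)=\mathfrak B_T(x_a)$ for all $T>0$.

**Definition 3.** A relation $\mathcal R\subseteq M\times M_a$ is a *bisimulation* if the following hold for every $(z,z_a)\in\mathcal R$.

1. The outputs at $z$ and $z_a$ agree.
2. Every trajectory of either system on a finite interval, starting from its state in the pair, is matched by a trajectory of the other system from the other state. The two trajectories have the same $u$, and their states are related by $\mathcal R$ at all times.

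We write $x\cong x_a$ if some bisimulation contains $(x,x_a)$.

### C. Problem statement

**Problem 1.** Is every lossless abstraction of $(\Sigma,x)$ bisimilar to it?

**Problem 2.** What is the least order of a lossless abstraction, is a minimal one unique, and can losslessness be decided from the equations?

## III. Invariants & Properties

### A. Standard facts

We use the following results.

**(F1) Compactness** [17], [18]. Trajectories on $[0,T]$ from a compact set remain in a compact set. They depend continuously, in the uniform norm, on the initial state and on $(u,s)$ with the weak $L^2$ topology. Thus, if the initial states converge and $u^k\to u$ in $L^1$, a subsequence of the trajectories converges to a trajectory with input $u$.

**(F2) Orbits** [17], [19]. A Lie algebra of analytic vector fields has a unique maximal connected integral manifold through each point. For the algebra generated by the $f_i$ and $g_j$, this is the *orbit* $O$. It consists of the states joined to the given point by forward and backward trajectories. The system restricts to a forward complete system on $O$. Orbits always carry their own manifold topology.

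**(F3) Accessibility** [20]. The states reachable from $x$ within any given positive time have nonempty interior in the orbit of $x$.

**(F4) Noetherianity** [21]. The ring of analytic germs along a closed cube is Noetherian. Consequently, a decreasing sequence of common zero sets of analytic functions on a manifold is eventually constant on each compact subset.

**(F5) Maximum principle** [17]. Fix $u$ and the initial state. Suppose $s$ maximizes $V(z(T))+\int_0^T\ell(t,z,s)\,dt$, where $V$ is $C^1$ and $\ell,\partial_z\ell$ are continuous. Define $p$ by

$$\dot p=-\partial_z\big(\langle p,f_u+Gs\rangle+\ell\big),\qquad p(T)=dV.$$

Then $s(t)$ maximizes $\langle p,Gs\rangle+\ell$ over the ball for almost every $t$.

### B. The algebra of invariants

For functions on $M\sqcup M_a$, define

$$
L_i\varphi=f_i\varphi\quad(0\le i\le m),\qquad
\Gamma(\varphi,\psi)=\langle G^Td\varphi,G^Td\psi\rangle,
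$$

using on each part the vector fields of the corresponding system. The operation $\Gamma$ is known in diffusion theory as the carré du champ.

**Definition 4.** A *term* is a function obtained from the output components by finitely many applications of the $L_i$ and $\Gamma$. The *invariant algebra* $\mathcal A$ is the unital algebra generated by the terms. We write $x\approx x_a$ if $\varphi(x)=\varphi(x_a)$ for all $\varphi\in\mathcal A$.

By the Leibniz rule, $\mathcal A$ is closed under the $L_i$ and $\Gamma$. Its restriction to $M$ depends only on $\Sigma$, and its construction commutes with restriction to an orbit.

Let $\mathfrak h$ be the Lie algebra generated by the $f_i$ and the vector fields $\Gamma(\varphi,\cdot)$, $\varphi\in\mathcal A$. Its elements are tangent to orbits and map $\mathcal A$ into itself. Put

$$\rho(z)=\operatorname{rank}\big[Y\varphi(z)\big]_{Y\in\mathfrak h,\ \varphi\in\mathcal A}.$$

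The entries of this array are values of elements of $\mathcal A$. Hence

$$z\approx z_a\quad\Longrightarrow\quad\rho(z)=\rho(z_a).\tag{4}$$

**Definition 5.** A state is *principal* if it maximizes $\rho$ on its orbit.

Principal states are open and dense in every orbit, because the minors above are analytic. For the same reason, all states outside a proper analytic subset of $M$ are principal.

**Lemma 1.** *Let $O$ be an orbit and $r=\max_O\rho$. At each $z\in O$, the differentials $d(\varphi|_O)$, $\varphi\in\mathcal A$, span a space of dimension at most $r$. Equality holds exactly at principal states.*

**Lemma 2.** *Let $z\approx z_a$ be principal and $r=\rho(z)$. There is $\pi\in\mathcal A^r$ that maps neighborhoods of $z$ and $z_a$ in their orbits submersively onto one open subset of $\mathbb R^r$. Every $\varphi\in\mathcal A$ equals $\bar\varphi\circ\pi$ on both neighborhoods, with the same analytic function $\bar\varphi$.*

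Both lemmas are proved in Appendix I. Lemma 2 applies to a single principal state by taking $\Sigma_a=\Sigma$.

## IV. Lossless control refinement for DAEs

### A. From behaviors to invariants

An output trajectory generally determines neither $s$ nor the current state. The invariants therefore cannot simply be read off by differentiating it. Nevertheless, the whole set of trajectories determines them.

**Theorem 3.** *For arbitrary $x\in M$ and $x_a\in M_a$, if $\mathfrak B_T(x)=\mathfrak B_T(x_a)$ for some $T>0$, then $x\approx x_a$.*

### B. From invariants to bisimulation

The relation $\approx$ need not be a bisimulation, and trajectories from principal states may visit nonprincipal ones. The next lemma matches trajectories regardless of such visits.

**Lemma 4.** *Let $z\approx z_a$ be principal and let $u:[0,T]\to U$ be polynomial. For every trajectory $z(\cdot)$ from $z$ with input $u$, there is a trajectory $z_a(\cdot)$ from $z_a$ with input $u$ such that $z(t)\approx z_a(t)$ on $[0,T]$.*

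Theorem 3 and Lemma 4 do not need forward completeness. It suffices that all trajectories from the two given states exist on $[0,T]$.

**Theorem 5.** *Let $x,x_a$ be arbitrary states with orbits $O,O_a$. Let $\mathcal R$ be the closure in $O\times O_a$ of*

$$\{(z,z_a): z\text{ and }z_a\text{ are principal and }z\approx z_a\}.$$

*Then $\mathcal R$ is a bisimulation, and $x\cong x_a$ if and only if $(x,x_a)\in\mathcal R$.*

These three results are proved in Appendix I.

### C. Main result: behavioral equivalence is bisimilarity at principal states

**Theorem 6.** *Let $\Sigma,\Sigma_a$ be analytic, forward complete systems (3), with driving variables in Euclidean unit balls. For principal states $x,x_a$, the following are equivalent:*

1. *$x\cong x_a$;*
2. *$(\Sigma_a,x_a)$ is a lossless abstraction of $(\Sigma,x)$;*
3. *$\mathfrak B_T(x)=\mathfrak B_T(x_a)$ for some $T>0$;*
4. *$x\approx x_a$.*

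*The implications $1\Rightarrow2\Rightarrow3\Rightarrow4$ hold at all states.*

Indeed, $1\Rightarrow2\Rightarrow3$ follows from the definitions, $3\Rightarrow4$ is Theorem 3, and $4\Rightarrow1$ follows from Theorem 5.

**Remark 1 (Interface).** Take $\pi$ from Lemma 2, and put $P=d\pi\,G$ and $P_a=d\pi\,G_a$. Where $\pi(z)=\pi(z_a)$ we have $PP^T=P_aP_a^T$, since the entries are invariants. Thus

$$s=P(z)^+P_a(z_a)s_a$$

satisfies $Ps=P_as_a$ and $|s|\le|s_a|$. If $P$ has locally constant rank, this is an analytic static interface. It preserves $\pi(z)=\pi(z_a)$, and hence equality of the outputs, while the states remain in the two neighborhoods.

The following examples show that three of the restrictions cannot be dropped. In each of them $m=0$.

**Example 1 (Nonprincipal states).** Let $\dot\xi=F(\xi)$ be a forward complete polynomial ODE with a given initial value, and let $b$ be a polynomial. Compare

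$$\dot z_1=s_1,\quad \dot z_2=b(\xi)s_2,\quad y=z_1^2+z_2^2
\qquad\text{and}\qquad \dot w=s_a,\quad y=w^2,$$

from $z=0$ and $w=0$. The second behavior consists of the nonnegative $y$ with $y(0)=0$ and $\sqrt y$ 1-Lipschitz. If $|b(\xi(t))|\le1$ for all $t$, the first behavior is the same. Otherwise the first system can wait at the origin and leave it with speed greater than one. So, at nonprincipal states, testing losslessness includes an unbounded-time safety problem for polynomial ODEs.

For $b=1/2$ the behaviors agree, but the states are not bisimilar. The first system can reach $z_2\ne0$, where $\Gamma(y,y)<4y$, whereas $\Gamma(y,y)=4y$ in the second. ∎

**Example 2 (Box constraints).** Let $|s_1|,|s_2|\le1$ independently. Compare $\dot y=zs_1,\ \dot z=s_2$ with $\dot y=zs_1,\ \dot z=1$, from any common state with $z_0>0$. Both behaviors are described by $|\dot y|\le z_0+t$. The first system can stay at rest while the second gains a larger maximal output slope. They are not bisimilar. ∎

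**Example 3 (Discrete time).** For $|s|\le1$, compare $(y,z)^+=(zs_1,1-s_2^2)$ with $(y,z)^+=(zs_1,1)$, from any common state. Both behaviors are described by $|y(1)|\le|z_0|$ and $|y(t)|\le1$ for $t\ge2$. Only the first system can move to a state whose next output must be zero. They are not bisimilar. ∎

## V. Minimal abstractions & Verification

### A. Order and uniqueness

Call $\Sigma$ *minimal* if $\rho\equiv\dim M$ and $\mathcal A$ separates the points of $M$. Call it *complete* if its trajectories extend to all positive and negative times.

**Theorem 7.**

1. *If $\mathfrak B_T(x)=\mathfrak B_T(x_a)$ for some $T>0$, then $\dim M_a\ge\rho(x)$. If $x$ is principal, equality is attained for small $T$ by a local analytic system, which need not be forward complete.*
2. *Let $\Sigma,\Sigma_a$ be complete and minimal, with $\mathfrak B_T(x)=\mathfrak B_T(x_a)$ for some $T>0$. Then there is a unique analytic diffeomorphism $\Phi:M\to M_a$ with $\Phi(x)=x_a$ and*

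$$h_a\circ\Phi=h,\qquad d\Phi\,f_i=f_{a,i}\circ\Phi,\qquad d\Phi\,GG^Td\Phi^T=(G_aG_a^T)\circ\Phi.$$

The proof is in Appendix I. For $G=G_a=0$, part 2 is the classical uniqueness theorem [10] for input-affine systems. For $m=0$, it says that the set of output trajectories alone determines a complete minimal system, up to state coordinates and the parametrization of its velocity ellipsoids.

### B. A decision algorithm

Suppose that both systems are DAEs (1) with polynomial data over $\mathbb Q$. Let $\Delta,\Delta_a$ be the determinants of (2). For a term $\varphi$, the difference $\delta\varphi=\varphi(z)-\varphi(z_a)$ is represented in the ring

$$\mathcal P=\mathbb Q[z,z_a,1/(\Delta\Delta_a)].$$

**Algorithm 1 (Finite set of invariants).**

1. Let $\mathcal F$ be the set of output components.
2. Form $\mathcal F'=\mathcal F\cup\{L_i\varphi,\ \Gamma(\varphi,\psi):\varphi,\psi\in\mathcal F,\ 0\le i\le m\}$.
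3. If $\delta\mathcal F'$ lies in the ideal of $\mathcal P$ generated by $\delta\mathcal F$, return $\mathcal F$. Otherwise set $\mathcal F:=\mathcal F'$ and return to step 2.

**Theorem 8.** *Algorithm 1 terminates, and $x\approx x_a$ holds exactly when the returned terms agree at $x$ and $x_a$. For states with real algebraic coordinates:*

1. *it is decidable whether a state is principal;*
2. *losslessness and bisimilarity are decidable for principal states;*
3. *bisimilarity is decidable for all states with open orbits, principal or not.*

The standing assumptions, including forward completeness, are hypotheses and are not tested. The proof is in Appendix II.

**Example 4.** Consider a pendulum in $\mathbb R^n$, $n\ge3$, driven by a bounded hidden force and observed through its height:

$$\dot q=\omega+\lambda_1q,\quad \dot\omega=-e_1+s+\lambda_2q,\quad |q|^2=1,\quad q^T\omega=0,\quad y=q_1.$$

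Its DV form is

$$\dot q=\omega,\qquad \dot\omega=(I-qq^T)(s-e_1)-|\omega|^2q.$$

It is forward complete and has one orbit, of dimension $2n-2$. With $w=\omega_1$ and $k=|\omega|^2$,

$$L_0y=w,\qquad L_0w=y^2-1-ky,\qquad L_0k=-2w,$$

$$\Gamma(y,\cdot)=0,\qquad\Gamma(w,w)=1-y^2,\qquad\Gamma(w,k)=2w,\qquad\Gamma(k,k)=4k.$$

Every term is thus a polynomial in $(y,w,k)$ that does not depend on $n$, and $y,w,ky\in\mathcal A$. By Lemma 1, states with $y\ne0$ and $k(1-y^2)>w^2$ are principal, with $\rho=3$.

Two such states, possibly in different dimensions, have equal behaviors exactly when their values of $(y,w,k)$ agree. They are then bisimilar for all time. The least local order is three, although two states would suffice locally if the force were unbounded. ∎

## VI. Conclusions

For the analytic continuous-time DAEs considered here, with a ball-bounded driving variable, bisimulation is a complete method for certifying lossless abstractions from principal states. One algebra determines equivalence and the least local order at such states. For rational polynomial data, finitely many computable invariants suffice.

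The results concern exact refinement in both directions from given initial states. They do not treat one-sided or approximate refinement, and we give no complexity bound for Algorithm 1.

## Appendix I. Proofs

### A. Proof of Lemma 1

Work on $O$. The dimension in question is at least $\rho$ at every point. Let it attain its maximum $\bar r$ at $z$. It suffices to show that $\rho(z)=\bar r$.

Choose $\pi=(\varphi_1,\dots,\varphi_{\bar r})\in\mathcal A^{\bar r}$ with independent differentials at $z$. By maximality, on a fixed neighborhood of $z$ every element of $\mathcal A$ is an analytic function of $\pi$. Hence every $Y\in\mathfrak h$ projects under $\pi$. By (F2), the projected Lie algebra has a local integral manifold $Q$ through $\pi(z)$, of dimension $\rho(z)$.

The $f_i$ are tangent to $\pi^{-1}(Q)$. So are the $g_j$, because

$$\operatorname{im}(d\pi\,G)=\operatorname{im}(d\pi\,GG^Td\pi^T),$$

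and the columns on the right are the projections of the fields $\Gamma(\varphi_j,\cdot)$. The Lie algebra of the $f_i,g_j$ spans $T_zO$. Thus $\pi^{-1}(Q)$ has full dimension, and $\rho(z)=\bar r$. ∎

### B. Proof of Lemma 2

Choose $Y_1,\dots,Y_r\in\mathfrak h$ and $\pi=(\varphi_1,\dots,\varphi_r)\in\mathcal A^r$ with $\det[Y_i\varphi_j](z)\ne0$. The determinant has the same value at $z_a$. By Lemma 1, on fixed neighborhoods of the two states every $\varphi\in\mathcal A$ has the forms $\bar\varphi\circ\pi$ and $\bar\varphi_a\circ\pi$, respectively.

For $t$ in a small cube, let $\zeta(t)=e^{t_1Y_1}\cdots e^{t_rY_r}z$, and define $\zeta_a(t)$ likewise. The Taylor coefficients of $\varphi\circ\zeta$ and $\varphi\circ\zeta_a$ at zero are the values at $z$ and $z_a$ of the same elements of $\mathcal A$. These two functions therefore coincide on the cube.

In particular, $\pi\circ\zeta=\pi\circ\zeta_a$, and this map is a local diffeomorphism at zero. So $\bar\varphi=\bar\varphi_a$ on a neighborhood that does not depend on $\varphi$. Shrinking the neighborhoods finishes the proof. ∎

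### C. Proof of Theorem 3

Replace $M,M_a$ by the orbits of $x,x_a$. Fix affinely independent $u^0,\dots,u^m\in U$. Appending elements of $\mathcal A$ to the output does not change $\mathcal A$.

**Step 1: an output on which $s$ acts directly.** Suppose an output component $\varphi$ satisfies $G^Td\varphi\equiv0$ on $M\sqcup M_a$. We claim that the behaviors remain equal when $L_0\varphi,\dots,L_m\varphi$ are appended to the output.

Take a trajectory of either system, with inputs $(u,s)$. In each cell of a partition of $[0,T]$ with mesh at most $1/k$, replace $u$ by each $u^i$ on some short subinterval. Do this so that the modified inputs converge to $u$ in $L^1$, and keep $s$ unchanged.

Each modified trajectory has a partner in the other system with the same manifest signals. Differentiating $\varphi$ shows that $f_{u^i}\varphi$ agrees along the two trajectories on the corresponding subintervals. By (F1), a subsequence of the partners converges. The limit is a partner of the original trajectory along which all $f_{u^i}\varphi$ agree at all times. These functions determine the $L_i\varphi$, which proves the claim.

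Apply the claim to all output components, and repeat. If this can be continued indefinitely, all iterated Lie derivatives of $h$ agree at $x,x_a$, and $\Gamma$ vanishes on the algebra that they generate. Then $x\approx x_a$. Otherwise, after finitely many extensions, the behaviors are equal and some output component $\eta$ satisfies $G^Td\eta\not\equiv0$. By symmetry, assume that this happens on $M$.

Fix $\kappa\in(0,T)$. We will find states $e\approx e_a$ reachable from $x,x_a$ within time $\kappa$. Since $\approx$ is closed, letting $\kappa\to0$ then proves the theorem.

**Step 2: removing degenerate states.** By (F3), some trajectory from $x$ reaches, at a time $t_*<\kappa/2$, a state where $\beta:=|G^Td\eta|>0$. Let $s_*=G^Td\eta/\beta$ at that state. Continue with $u=0$, using $s=s_*$ for time $\sigma$ and then $s=-s_*$ for time $\sigma$. Along this reference trajectory,

$$2\eta(t_*+\sigma)-\eta(t_*)-\eta(t_*+2\sigma)\ge2\sigma\beta-c_0\sigma^2.$$

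Along any trajectory from $x$ or $x_a$ with the same $u$, the same expression is at most

$$2\sigma\,|G^Td\eta(z(t_*+2\sigma))|+c_0\sigma^2.$$

Both estimates follow from $\dot\eta=L_0\eta+\langle G^Td\eta,s\rangle$. The constant $c_0$ is uniform by (F1). Choose $\sigma$ so that $c_0\sigma<\beta$ and $t_*+2\sigma<\kappa$.

Let $Z$ and $Z_a$ be the sets of endpoints of all trajectories from $x$ and $x_a$, respectively, that have the manifest signals of the reference trajectory. These sets are nonempty and compact, and $G^Td\eta\ne0$ on both. Concatenation with the reference signals gives

$$\bigcup_{z\in Z}\mathfrak B_\theta(z)=\bigcup_{z_a\in Z_a}\mathfrak B_\theta(z_a)
\qquad(0\le\theta\le T-t_*-2\sigma).\tag{5}$$

**Step 3: optimal control problems determined by the output.** Use canonical coordinates $(z,p,v)$ on $T^*(M\sqcup M_a)\times\mathbb R$. A function $K(z,p,v)$ defines the contact vector field

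$$X_K:\qquad \dot z=-K_p,\qquad \dot p=K_z+pK_v,\qquad \dot v=K-p\cdot K_p.$$

We use a finite family of *tests*. The *moving* tests are

$$K^{\pm,i}=\langle p\pm d\eta,f_{u^i}\rangle+|G^T(p\pm d\eta)|,\qquad 0\le i\le m.$$

The *static* tests are the output components $h_j(z)$ and the functions $v$ and $\cos v$. All tests are analytic on the open set $\Omega$ where both vectors $G^T(p\pm d\eta)$ are nonzero.

Choose compact neighborhoods $C,C_a$ of $Z,Z_a$ on which $G^Td\eta\ne0$. Choose $0<\varepsilon<\kappa-t_*-2\sigma$ so small that the following hold.

- Trajectories of duration at most $\varepsilon$ from $Z,Z_a$ stay in $C,C_a$.
- Every composition of test flows, with times of either sign and total absolute time below $3\varepsilon$, is defined within $\Omega$ on a fixed neighborhood of $\{(z,0,0):z\in C\sqcup C_a\}$.

The second condition can be met because there are only finitely many tests.

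A *schedule* is a list $w=((K_1,\tau_1),\dots,(K_n,\tau_n))$ of tests and nonnegative times with $\sum\tau_j<\varepsilon$. Let $\Psi_w$ be the composition of the corresponding flows, with $K_1$ applied first. Let $w_j$ denote the first $j$ entries, and let $\theta$ be the total time of the moving entries.

We read the schedule backward in physical time. Put $t_0=\theta$. For a static entry put $t_j=t_{j-1}$. For an entry $K^{\pm,i}$ put $t_j=t_{j-1}-\tau_j$ and prescribe $u=u^i$ on $[t_j,t_{j-1}]$.

For a trajectory on $[0,\theta]$ with this input, set $v_0=0$. At a moving entry define

$$v_j=v_{j-1}\pm\big(\eta(z(t_{j-1}))-\eta(z(t_j))\big).$$

At a static entry, let $v_j$ be the solution at time $\tau_j$ of $\dot v=K_j(z(t_j),v)$, starting from $v_{j-1}$. Every $v_j$ depends only on the output. Each update is strictly increasing in $v_{j-1}$.

*Claim.* If a trajectory from a state of $Z\sqcup Z_a$ maximizes $v_n$ over all $s$, then for suitable covectors $p_j$,

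$$\Psi_{w_j}(z(\theta),0,0)=(z(t_j),p_j,v_j),\qquad 0\le j\le n.\tag{6}$$

Freeze the optimal $s$ on $[t_j,\theta]$. Then $v_j$ is a smooth function $V_j$ of the state at time $t_j$. We prove (6) by induction with $p_j=dV_j$. At a static entry, the equation $\dot p=K_z+pK_v$ is the variational equation of the update, so the induction step holds.

At a moving entry, changing $s$ on $[t_j,t_{j-1}]$ leaves the trajectory up to time $t_j$ unchanged. The remaining updates are strictly increasing in $v_j$. So $s$ maximizes $(V_{j-1}\pm\eta)(z(t_{j-1}))$ on this interval. Let $q$ be the adjoint covector in (F5). Then

$$q(t_{j-1})=p_{j-1}\pm d\eta,\qquad q(t_j)=p_j\pm d\eta,$$

and $s=G^Tq/|G^Tq|$ wherever $G^Tq\ne0$. There, $(z,q)$ solves Hamilton's equations for $\langle q,f_{u^i}\rangle+|G^Tq|$.

Put $p=q\mp d\eta$, and let $v$ vary so that $v\pm\eta(z)$ is constant. In reversed time, these are exactly the equations of $X_{K^{\pm,i}}$. That flow stays in $\Omega$, so by continuity the identification holds on the whole interval. This proves the claim.

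Let $F_w(e,e_a)$ be the difference between the $v$-coordinates of $\Psi_w(e,0,0)$ and $\Psi_w(e_a,0,0)$. It is analytic on a fixed neighborhood of $C\times C_a$. Define

$$D_w=\{(e,e_a)\in C\times C_a:F_{w_j}(e,e_a)=0\text{ for all }j\}.$$

This set is nonempty for every schedule. Indeed, by (F1), some trajectory maximizes $v_n$ over all $s$ and all initial states in $Z$. By (5), it has a partner from $Z_a$, and the partner is also optimal. The two trajectories have the same values $v_j$. By (6), their endpoints form a pair in $D_w$.

**Step 4: a universal schedule.** Extending a schedule can only shrink $D_w$. By (F4), there is a schedule $w$ such that $D_{ww'}=D_w$ for every extension $ww'$ that is still a schedule. Fix $(e,e_a)\in D_w$.

For a fixed sequence of tests in $w'$, the function $F_{ww'}(e,e_a)$ is analytic in the times of $w'$ on the convex domain $\sum|\tau'_j|<2\varepsilon$. It vanishes when these times are small and positive, so it vanishes identically. Let $w'$ consist of $w$ in reverse order with negated times, followed by an arbitrary schedule $w''$. We obtain

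$$F_{w''}(e,e_a)=0\qquad\text{for every schedule }w''.\tag{7}$$

The states $e,e_a$ may be taken to be the endpoints found in Step 3. They are then reachable from $x,x_a$ within time $\kappa$.

**Step 5: extracting the algebra.** Let each $X_K$ act simultaneously on the two factors of $(T^*M\times\mathbb R)\times(T^*M_a\times\mathbb R)$. Put $\xi=((e,0,0),(e_a,0,0))$. Let $I$ be the space of analytic germs $P$ at $\xi$ such that

$$X_{K_1}\cdots X_{K_n}P(\xi)=0$$

for all $n\ge0$ and all tests $K_1,\dots,K_n$. Every test field preserves $I$. Differentiating (7) in the times gives $v-v_a\in I$.

Expand $P=\sum_kP^{(k)}$ into homogeneous parts in $(p,v,p_a,v_a)$. The field $X_v$ is the Euler field of this grading. If $P\in I$ and $W$ is a product of $n$ test fields, then for every $l\ge0$,

$$0=WX_v^lP(\xi)=\sum_{k=0}^n k^l\,WP^{(k)}(\xi).$$

By the Vandermonde determinant, each $P^{(k)}$ belongs to $I$. Conversely, a germ belongs to $I$ if all its homogeneous parts do.

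Let $K^{(j)}$ be the part of degree $j$ of a test $K$. The field $X_{K^{(j)}}$ changes degree by $j-1$. Hence $X_{K^{(j)}}P^{(k)}$ is a homogeneous part of $X_KP^{(k)}$. It follows that every $X_{K^{(j)}}$ preserves $I$.

Let $\mathcal T$ be the vector space of analytic germs $\alpha(z)$ at $\{e,e_a\}$ for which $X_\alpha$ preserves $I$. The flow of $X_\alpha$ is $(z,p+\tau\,d\alpha,v+\tau\alpha)$, and it preserves the contact form $dv-p\cdot dz$. Therefore

$$[X_\alpha,X_K]=X_{\partial_\alpha K},\qquad \partial_\alpha K:=K_p\cdot d\alpha+\alpha K_v.$$

Fields preserving $I$ are closed under brackets. Thus, for every test $K$ and all $\alpha,\gamma\in\mathcal T$,

$$K^{(0)},\qquad\partial_\alpha K^{(1)},\qquad\partial_\alpha\partial_\gamma K^{(2)}\qquad\text{belong to }\mathcal T.\tag{8}$$

The static tests show that $\mathcal T$ contains the outputs. Since $\cos v=1-v^2/2+\cdots$, it also contains $1$ and is closed under products.

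Put $\mu=|G^Td\eta|$, which is positive near $e,e_a$. For $K^{\pm,i}$, the three functions in (8) are

$$\mu\pm f_{u^i}\eta,\qquad
f_{u^i}\alpha\pm\frac{\Gamma(\eta,\alpha)}{\mu},\qquad
\frac1\mu\left(\Gamma(\alpha,\gamma)-\frac{\Gamma(\eta,\alpha)}{\mu}\,\frac{\Gamma(\eta,\gamma)}{\mu}\right).$$

Using both signs and all $i$, we see that $\mathcal T$ contains $\mu$, every $L_i\alpha$, and $\Gamma(\eta,\alpha)/\mu$. Since $\mathcal T$ is an algebra, the third expression then gives $\Gamma(\alpha,\gamma)\in\mathcal T$. Hence $\mathcal T$ contains the germs of all elements of $\mathcal A$.

Finally, for $\alpha\in\mathcal A$,

$$X_\alpha(v-v_a)=\alpha(z)-\alpha(z_a)$$

belongs to $I$, and so vanishes at $\xi$. Thus $e\approx e_a$, as required. ∎

### D. Proof of Lemma 4

Work on the two orbits, and take $\pi=(\varphi_1,\dots,\varphi_r)$ from Lemma 2. Let $\ell_t$ be a polynomial in $t$ with coefficients in $\mathcal A$. Consider the maximization of

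$$\int_0^T\Big(\ell_t(\zeta(t))+\sqrt{1-|s(t)|^2}\Big)\,dt\tag{9}$$

over trajectories $\zeta$ from $z$ with input $u$. A maximizer exists by (F1) and concavity in $s$. By (F5), it is the projection of a solution $(\zeta,p)$, with $p(T)=0$, of Hamilton's equations for

$$H_t=\langle p,f_{u(t)}\rangle+\sqrt{1+|G^Tp|^2}+\ell_t.$$

This Hamiltonian is analytic everywhere, so its solutions are analytic in time.

*Local reduction.* Call a covector at a principal state *horizontal* if it lies in the span of the differentials of $\mathcal A$. Near any principal state, complete the submersion of Lemma 2 to coordinates $(w,\chi)$. The horizontal covectors are those with $p_\chi=0$.

On this set, $H_t$ depends only on $(t,w,p_w)$, because it is expressed through $p_w$ and the invariants $L_iw_j$, $\Gamma(w_j,w_k)$ and $\ell_t$. Thus $\dot p_\chi=0$ there. Horizontal covectors remain horizontal locally, and $(w,p_w)$ follows a reduced Hamiltonian system. By Lemma 2, the reduced systems at $z$ and $z_a$ coincide.

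*The covector $p(0)$ is horizontal.* Approximate $\zeta(T)$ by principal states, and solve Hamilton's equations backward from them with zero terminal covector. For sufficiently close terminal states, the solutions exist on $[0,T]$ and converge to $(\zeta,p)$.

Each of these solutions is horizontal near $T$. By Lemma 1, it satisfies

$$p\wedge d\varphi_1\wedge\cdots\wedge d\varphi_r=0$$

near $T$, and by analyticity on all of $[0,T]$. Passing to the limit at $t=0$ gives $p(0)=\sum_jc_j\,d\varphi_j(z)$ for some numbers $c_j$.

*Matching the maximizer.* Solve Hamilton's equations for $\Sigma_a$ from $(z_a,\sum_jc_j\,d\varphi_j(z_a))$. The projection $\zeta_a$ is an admissible trajectory, with

$$s_a=G_a^Tp_a\Big/\sqrt{1+|G_a^Tp_a|^2}.$$

It stays in a compact set, on which the equation for $p_a$ has linear growth. Hence the solution exists on $[0,T]$. The common reduced system gives $\varphi(\zeta(t))=\varphi(\zeta_a(t))$ for all $\varphi\in\mathcal A$ and small $t$. Analyticity extends this to $[0,T]$.

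*Matching the given trajectory.* Enumerate the terms as $\psi_1,\psi_2,\dots$. For each $k$, choose polynomials $b_1,\dots,b_k$ with $|b_j(t)-\psi_j(z(t))|\le1/k$ on $[0,T]$. Set

$$\ell_t=-k\sum_{j=1}^k(\psi_j-b_j(t))^2.$$

The given trajectory has payoff at least $-T$ in (9). The square-root term contributes at most $T$. So the maximizer, and therefore its partner $\zeta_a^k$, satisfies

$$\sum_{j=1}^k\int_0^T\big(\psi_j(\zeta_a^k(t))-b_j(t)\big)^2dt\le\frac{2T}{k}.$$

By (F1), a subsequence of $\zeta_a^k$ converges uniformly to a trajectory $z_a(\cdot)$ with input $u$. The estimate and continuity give $\psi_j(z_a(t))=\psi_j(z(t))$ for all $j$ and $t$. ∎

### E. Proof of Theorem 5

*The relation $\mathcal R$ is a bisimulation.* Assume that it is nonempty. By (4), the maxima of $\rho$ on $O$ and $O_a$ agree. Related states clearly have equal outputs.

Take $(z,z_a)\in\mathcal R$ and a trajectory from $z$ with inputs $(u,s)$. Approximate $(z,z_a)$ by principal pairs with equal invariants. Approximate $(u,s)$ in $L^1$ by admissible polynomials, for example by smoothing and then taking Bernstein polynomials.

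The resulting trajectories $z^k(\cdot)$ converge to the given one. Each is analytic and starts at a principal state, so it is principal at all but finitely many times. Lemma 4 supplies partners with $z^k(t)\approx z_a^k(t)$. By (4), $z_a^k(t)$ is principal whenever $z^k(t)$ is. By continuity, the pairs lie in $\mathcal R$ at all times.

By (F1), a subsequence of the partners converges to a trajectory from $z_a$ with input $u$. It matches the given trajectory because $\mathcal R$ is closed. The other direction is symmetric.

*Bisimilar states have equal invariants.* Suppose that a function $\varphi$ takes equal values on all pairs of a bisimulation. For constant $u$, the largest initial slope of $\pm\varphi$ along trajectories is

$$\pm f_u\varphi+|G^Td\varphi|.$$

These slopes must agree at related states. Hence so do all $L_i\varphi$ and $\Gamma(\varphi,\varphi)$. Polarization gives the same conclusion for $\Gamma(\varphi,\psi)$ when both functions agree on related states. By induction, all terms agree.

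*Bisimilar states lie in $\mathcal R$.* Let $x\cong x_a$. By (F3), principal states $z^k$ are reachable from $x$ in times tending to zero. They have bisimilar partners $z_a^k$, reachable from $x_a$ in the same times. Thus $z^k\approx z_a^k$, and (4) gives $\max_O\rho\le\max_{O_a}\rho$.

By symmetry, these maxima are equal, so the $z_a^k$ are principal. Since $(z^k,z_a^k)\to(x,x_a)$ in $O\times O_a$, we have $(x,x_a)\in\mathcal R$. ∎

### F. Proof of Theorem 7

*Part 1.* Theorem 3 and (4) give $\rho(x)=\rho(x_a)\le\dim M_a$.

If $x$ is principal, take $\pi$ from Lemma 2 and a local analytic section $\iota$ of $\pi$. Consider the system of order $\rho(x)$ given by

$$\dot w=(d\pi\,f_u)(\iota(w))+(d\pi\,G)(\iota(w))\,s,\qquad y=h(\iota(w)).$$

The functions $d\pi\,f_u$ and $d\pi\,GG^Td\pi^T$ depend only on $\pi$. By induction, the terms of this system are therefore the functions $\bar\varphi$. So $\pi(x)\approx x$. By (4), $\rho$ equals the state dimension at $\pi(x)$, which makes this state principal.

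For small $T$, all trajectories from $\pi(x)$ exist on $[0,T]$. Lemma 4, applied in both directions, gives equal behaviors for polynomial inputs $u$. Approximation and (F1) extend this to all $u$.

*Part 2.* Minimality implies that each manifold is one orbit and that all states are principal. By Theorems 3 and 5, $\approx$ is a bisimulation containing $(x,x_a)$. The time-reversed systems have the same algebra, so it is a bisimulation for them too.

Every state is joined to the initial one by forward and backward trajectories. Hence every state of either system has a partner. The partner is unique because $\mathcal A$ separates points. Thus $\approx$ is the graph of a bijection $\Phi$.

By Lemma 2, $\Phi$ is locally the identity in the common coordinates $\pi$. It is therefore an analytic diffeomorphism. Equality of $h$, $L_i\pi_j$ and $\Gamma(\pi_j,\pi_k)$ gives the three stated identities. Any diffeomorphism satisfying these identities preserves all terms, which proves uniqueness. ∎

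## Appendix II. Computation details

This appendix proves Theorem 8.

### A. Termination and correctness of Algorithm 1

Inverting (2) defines rational vector fields $f_i,g_j$ on $\{\Delta\ne0\}$. They are tangent to $M$, so terms may be computed in the ambient space and then restricted. The ring $\mathcal P$ is Noetherian, and ideal membership in it is decidable by Gröbner bases. Hence the algorithm terminates.

Let $J$ be the final ideal. On $\mathcal P$, define

$$D_i=f_i\oplus f_{a,i},\qquad
\widetilde\Gamma(P,Q)=\sum_j(g_jP)(g_jQ)-\sum_j(g_{a,j}P)(g_{a,j}Q).$$

Then

$$D_i\delta\varphi=\delta L_i\varphi,\qquad
\widetilde\Gamma(\delta\varphi,\delta\psi)=\delta\Gamma(\varphi,\psi).$$

The stopping condition and the Leibniz rule give $D_iJ\subseteq J$ and $\widetilde\Gamma(J,J)\subseteq J$. By induction, $\delta\varphi\in J$ for every term $\varphi$. Thus agreement of the returned terms is equivalent to $x\approx x_a$. Together with Theorem 6, this proves part 2.

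### B. Testing whether a state is principal

Run the algorithm on two copies of $\Sigma$, obtaining terms $\varphi_1,\dots,\varphi_n$. Every term satisfies $\delta\varphi=\sum_jP_j\,\delta\varphi_j$ for some $P_j\in\mathcal P$. Differentiating in the first argument on the diagonal shows that the $d\varphi_j$ span the differentials of $\mathcal A$ at every state.

Next, start with the $f_i,g_j$ and repeatedly adjoin brackets with these fields. Stop when the module that they generate over $\mathbb Q[z,1/\Delta]$ no longer grows. This terminates by Noetherianity, and yields fields $Y_1,\dots,Y_l$ that span the tangent space of every orbit.

Let $r$ be the rank of $[Y_i\varphi_j](x)$. By Lemma 1, $x$ is principal exactly when all minors of size $r+1$ vanish on its orbit. By analyticity, this holds exactly when these minors and all their iterated derivatives along the $f_i,g_j$ vanish at $x$. Adjoining derivatives until the generated ideal stops growing reduces this to a finite test. This proves part 1.

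### C. Bisimilarity at nonprincipal states

Suppose that the orbits of $x,x_a$ are open. By Lemma 1 and analyticity, a state near $x$ is principal exactly when the rank of $(d\varphi_1,\dots,d\varphi_n)$ on $\{c=0\}$ is locally constant there. The same holds near $x_a$. These are first-order conditions over the reals, and so is $z\approx z_a$, by Appendix II-A.

By Theorem 5, $x\cong x_a$ holds exactly when pairs satisfying these conditions exist arbitrarily close to $(x,x_a)$. This is a first-order sentence with real algebraic coefficients. It is decidable by the Tarski–Seidenberg procedure [22], which proves part 3. ∎
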